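# THE EXACT ORDER OF COMPLEXITY OF DEEP-CUT SHRINKING PROJECTION METHODS IN FIXED DIMENSION, WITH APPLICATIONS TO PSEUDOMONOTONE VARIATIONAL INEQUALITIES AND KELLEY'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the worst-case complexity of the shrinking projection method in fixed dimension $d$ when each cut is, up to a fixed factor, the most violated one. For a variational inequality with a bounded, hemicontinuous and pseudomonotone operator on a compact convex set, we prove that some iterate has dual gap at most $\varepsilon$ within $O(\ln^d(1/\varepsilon))$ iterations, and that this order is attained. No Lipschitz condition or error bound is assumed. The upper bound also holds in 2-uniformly convex and uniformly smooth Banach spaces for operators with $d$-dimensional range. The same argument applies to two classical methods. Kelley's cutting plane method for a Lipschitz convex function on a compact convex subset of $\mathbb R^d$, with ties broken by projection of a fixed point, has worst-case complexity of exact order $\ln^{d+1}(1/\varepsilon)$ for $d\ge2$, whereas the standard bound is $O(\varepsilon^{-d})$. Simplicial decomposition for continuous pseudomonotone$_*$ operators on compact convex sets has exact order $\ln^d(1/\varepsilon)$ for $d\ge3$. All constants depend on $d$.

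**Keywords.** Cutting plane method; Iteration complexity; Pseudomonotone operator; Shrinking projection; Simplicial decomposition.

**2020 Mathematics Subject Classification.** 47J20, 65K15, 90C25, 90C60.

## 1. INTRODUCTION

Let $E$ be a real Banach space with dual $E^*$, let $C\subset E$ be nonempty, closed and convex, and let $A:C\to E^*$. The variational inequality problem (VIP) asks for $x\in C$ such that $\langle y-x,Ax\rangle\ge0$ for every $y\in C$. Its solution set is written $VI(C,A)$. The accuracy of a point $x\in C$ is commonly measured by the dual and primal gap functions
$$G(x)=\sup_{y\in C}\langle x-y,Ay\rangle,\qquad g(x)=\sup_{y\in C}\langle x-y,Ax\rangle .$$

A standard way to obtain strong convergence is the shrinking projection method of Takahashi et al. [1], which belongs to the family of outer approximation methods [2]. It has the form
$$C_1=C,\qquad x_n=\Pi_{C_n}x_0,\qquad C_{n+1}=C_n\cap H_n,\tag{1.1}$$
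where $\Pi$ is the generalized projection and $H_n$ is a half-space containing the solution set. For pseudomonotone and non-Lipschitz operators, Mewomo et al. [3] generate $H_n$ by an inertial Tseng step:
$$\begin{cases}w_n=J^{-1}(Jx_n+\alpha_n(Jx_n-Jx_{n-1})),\\ y_n=\Pi_CJ^{-1}(Jw_n-\lambda_nAw_n),\\ z_n=J^{-1}(Jy_n-\lambda_n(Ay_n-Aw_n)),\\ H_n=\{p:\phi(p,z_n)\le\phi(p,w_n)-\beta_n\phi(y_n,w_n)\}.\end{cases}\tag{1.2}$$
Here $J$ is the duality mapping, $\phi$ is the Lyapunov functional, and $\lambda_n,\beta_n$ are chosen adaptively. They report small iteration counts in experiments, but give no rate.

Scheme (1.1) stores every cut, and one would like to know what this memory gains. The usual convergence proof gives only $\sum_n\|x_{n+1}-x_n\|^2<\infty$. The same estimate holds for Haugazeau's method, which stores two half-spaces, and Pang [4] showed that the latter can converge sublinearly even when the solution set is an intersection of two half-spaces.

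The same question arises for the cutting plane method of Kelley [5] and Cheney and Goldstein [6]. Let $X\subset\mathbb R^d$ be compact and convex, and let $f:\mathbb R^d\to\mathbb R$ be convex. We state the method with ties broken as in (1.1).

---

**Algorithm 1.1** (Kelley's method).

**Step 0:** Choose $x_0\in X$ and set $n:=0$.

**Step 1:** Choose $\xi_n\in\partial f(x_n)$. Put $\ell_n(x)=f(x_n)+\langle x-x_n,\xi_n\rangle$ and $f_{n+1}=\max_{i\le n}\ell_i$.

**Step 2:** Put $t_{n+1}=\min_Xf_{n+1}$, and let $x_{n+1}$ be the minimizer nearest to $x_0$. Set $n:=n+1$ and go to **Step 1**.

---

Linear convergence of cutting plane methods is known under curvature assumptions [7]. For general Lipschitz convex functions, a packing argument shows that $O(\varepsilon^{-d})$ iterations give accuracy $\varepsilon$; see [8]. The classical example in [9, Section 3.3.2] requires on the order of $c^d\ln(1/\varepsilon)$ iterations, with $c>1$. To the best of our knowledge, it was not known whether the true dependence on $1/\varepsilon$ in fixed dimension is polynomial, logarithmic, or in between.

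The inner counterpart of these methods is simplicial decomposition [10], applied to the VIP by Lawphongpanich and Hearn [11]. Let $C\subset\mathbb R^d$ be compact and convex.

---

**Algorithm 1.2** (Simplicial decomposition).

**Step 0:** Choose $v_0\in C$ and $\theta\in(0,1]$. Set $n:=1$.

**Step 1:** Find $x_n\in VI(P_n,A)$, where $P_n=\operatorname{conv}\{v_0,\dots,v_{n-1}\}$.

**Step 2:** Find $v_n\in C$ with $\langle x_n-v_n,Ax_n\rangle\ge\theta g(x_n)$. Set $n:=n+1$ and go to **Step 1**.

---

For gradients, this is the fully corrective Frank–Wolfe method. Its standard rate is $O(1/n)$ for smooth convex functions, and it converges linearly for smooth strongly convex functions on polytopes [12].

In this paper, we study (1.1) with *deep cuts*, that is, cuts whose violation at $x_n$ is at least a fixed fraction of $G(x_n)$. One counting argument handles this method and both algorithms above. Our results, all for fixed $d$, are as follows.

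(i) For a bounded, hemicontinuous and pseudomonotone operator with $d$-dimensional range on a bounded set, the deep-cut method reaches $G(x_n)\le\varepsilon$ within $O(\ln^d(1/\varepsilon))$ iterations. Under a Hölder error bound, the whole sequence converges in norm at the rate $\exp(-cn^{1/d})$.

(ii) Algorithm 1.1 certifies accuracy $\varepsilon$ within $O(\ln^{d+1}(1/\varepsilon))$ iterations for every Lipschitz convex function.

(iii) Algorithm 1.2 reaches $g(x_n)\le\varepsilon$ within $O(\ln^d(1/\varepsilon))$ iterations for every continuous pseudomonotone$_*$ operator (Definition 2.1).

(iv) These three iteration bounds are attained for $d\ge1$, $d\ge2$ and $d\ge3$, respectively. Statement (i) fails for the local cuts (1.2), and (ii) fails in $\mathbb R^3$ if ties are broken arbitrarily.

These results concern the methods and not the oracle complexity of the problems. Ellipsoid-type methods achieve $\mathrm{poly}(d)\ln(1/\varepsilon)$ iterations for convex and monotone problems [13], and polynomial time for Lipschitz operators with a Minty solution [14].

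The proofs borrow three ideas. As in Clarkson's algorithm for linear programming [15], we force successive groups of constraints to contribute to a basis of size at most $d$. We use barycentric spanners [16] to select reference points. The lower bounds add one coordinate at a time, in the spirit of deformed products [17].

The remainder of the paper is arranged as follows. Section 2 collects definitions and known facts. Section 3 states the deep-cut method, and Section 4 proves the upper bounds. Section 5 constructs the worst-case examples, and Section 6 concludes.

## 2. PRELIMINARIES

Throughout, $E$ is 2-uniformly convex and uniformly smooth, $J$ is its normalized duality mapping, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $K$, the point $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$. The space $\mathbb R^d$ carries the Euclidean norm $|\cdot|$, for which $\Pi_K$ is the metric projection $P_K$. For an integer $r\ge1$ and $\theta\in(0,1]$, put
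$$\kappa(r,\theta)=3r\,(5r/\theta)^r .$$

**Definition 2.1.** An operator $A:C\to E^*$ is called

(i) *hemicontinuous* if its restriction to every segment in $C$ is weakly continuous;

(ii) *pseudomonotone* if $\langle y-x,Ax\rangle\ge0$ implies $\langle y-x,Ay\rangle\ge0$;

(iii) *pseudomonotone*$_*$ [18] if it is pseudomonotone and $\langle y-x,Ax\rangle=\langle y-x,Ay\rangle=0$ implies $Ay=\lambda Ax$ for some $\lambda>0$.

Strictly pseudomonotone operators and gradients of differentiable convex functions are pseudomonotone$_*$.

**Lemma 2.1** ([19, 20]). *For $K$ nonempty, closed and convex, $y\in K$ and $x\in E$,*
$$\phi(y,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(y,x).$$
*Moreover, there is $c_E>0$ such that $\|x-y\|^2\le c_E\,\phi(x,y)$ for all $x,y\in E$.*

**Lemma 2.2** (Minty). *If $A$ is pseudomonotone and hemicontinuous, then $VI(C,A)=\{x\in C:G(x)=0\}$. In particular, this set is closed and convex.*

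**Lemma 2.3** (Helly, Carathéodory; see [21]). *If finitely many convex subsets of $\mathbb R^d$ have empty intersection, then some $d+1$ or fewer of them have empty intersection. Every point in the convex hull of a subset of $\mathbb R^d$ is a convex combination of at most $d+1$ of its points.*

**Lemma 2.4** ([16]). *A nonempty finite family of nonzero vectors spanning a space of dimension at most $r$ has a nonempty subfamily of at most $r$ vectors such that every member of the family is a linear combination of them with coefficients in $[-1,1]$.*

Indeed, one takes a basis of the span, drawn from the family, with the largest absolute determinant and applies Cramer's rule. We call such a subfamily a *spanner*.

**Lemma 2.5** (Łojasiewicz; see [22, Section 2.6]). *Let $h_1,h_2\ge0$ be continuous semialgebraic functions with the same zeros on a compact semialgebraic set. Then $h_1\le\tau h_2^\nu$ for some $\tau,\nu>0$.*

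## 3. PROPOSED METHOD

We work under the following conditions.

**Assumption 3.1.**

(A1) $C$ is nonempty, closed and convex, with diameter at most $D$.

(A2) $A:C\to E^*$ is pseudomonotone and hemicontinuous, and $\|Ax\|\le M$ on $C$.

(A3) $VI(C,A)\ne\emptyset$.

(A4) $A(C)$ lies in a subspace of $E^*$ of finite dimension $d\ge1$.

Condition (A4) is automatic when $\dim E=d$.

---

**Algorithm 3.1.**

**Step 0:** Choose $x_0\in E$ and $\theta\in(0,1]$. Set $C_1=C$ and $n:=1$.

**Step 1:** Compute $x_n=\Pi_{C_n}x_0$.

**Step 2:** Find $y_n\in C$ with $\langle x_n-y_n,Ay_n\rangle\ge\theta G(x_n)$.

**Step 3:** Put $C_{n+1}=\{p\in C_n:\langle p-y_n,Ay_n\rangle\le0\}$. Set $n:=n+1$ and go to **Step 1**.

---

**Remark 3.1.** (i) The method has no step size, and the estimate for its gap involves no modulus of continuity of $A$. The choice $\theta=1$ is allowed whenever the supremum defining $G$ is attained.

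(ii) Cutting plane methods based on the dual gap are classical; see [23]. Our contribution is the rate.

(iii) Step 2 asks for more than an evaluation of $A$. It is a concave quadratic maximization when $A$ is affine and monotone, but in general it is an approximate global maximization. For a convex inequality (Corollary 4.1) and for Algorithm 1.1, one subgradient supplies the deepest cut. In Algorithm 1.2, the corresponding step is a linear minimization.

## 4. CONVERGENCE ANALYSIS

We record a run in a matrix whose $(i,n)$ entry is the violation of cut $i$ at iterate $n$, divided by the violation of cut $n$ there. Call a real square matrix $Q=(q_{in})$ an *$(r,\theta,B)$-matrix* if its rank is at most $r$ and
$$q_{nn}=1,\qquad q_{in}\le0\ \ (i<n),\qquad q_{in}\le1/\theta,\qquad |q_{in}|\le B.\tag{4.1}$$
Then $B\ge1$, and every principal submatrix is again an $(r,\theta,B)$-matrix. In Lemmas 4.1–4.3, we write $\kappa=\kappa(r,\theta)$.

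**Lemma 4.1.** *Let $Q$ be a $T\times T$ $(r,\theta,B)$-matrix with $|q_{in}|\le2r/\theta$ whenever $n\le i$. Then $T+1\le\kappa\ln(eB)$.*

*Proof.* Put $K=2r/\theta$. Let $V\subset\mathbb R^T$ be the span of the rows $\rho^1,\dots,\rho^T$, and let $r'=\dim V\le r$. For $0\le t\le T$, define a norm on $V$ by
$$\|\rho\|_t=\max\{|\rho_1|,\dots,|\rho_t|,\ \|\rho\|_\infty/B\},$$
and let $U_t$ be its open unit ball. These balls decrease with $t$, and $U_0=BU_T$.

Fix $0\le s<t\le T$. If $s<i<j\le t$, then
$$\|\rho^j-\rho^i\|_t\ge q_{jj}-q_{ij}\ge1 .$$
Hence the sets $\rho^j+\frac12U_t$, $s<j\le t$, are disjoint. Since $\|\rho^j\|_s\le K$ and $U_t\subset U_s$, they lie in $(K+\frac12)U_s$. Comparing volumes in $V$, we obtain
$$(t-s)\operatorname{vol}U_t\le(2K+1)^r\operatorname{vol}U_s .$$

Thus the volume falls by a factor of at least $e$ whenever the index grows by $T_0=\lceil e(2K+1)^r\rceil$. It falls by $B^{r'}$ in total, so $\lfloor T/T_0\rfloor\le r\ln B$. As $T_0\le3(5r/\theta)^r$, we get
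$$T+1\le T_0(1+r\ln B)\le\kappa\ln(eB).\qquad\square$$

Below, an *interval* is a set of consecutive indices. The next lemma shows that a long interval contains a long subinterval whose cuts all spare one combination of earlier iterates.

**Lemma 4.2.** *Let $Q$ be an $(r,\theta,B)$-matrix, let $L=\lfloor\kappa\ln(eB)\rfloor$, and let $m\ge1$ be an integer. Every interval $I$ with $|I|\ge L^m$ contains an interval $I'$ with $|I'|\ge L^{m-1}$ and a nonempty set $S$ with $\max S<\min I'$ such that*
$$\sum_{s\in S}q_{is}<0\qquad\text{for all } i\in I'.\tag{4.2}$$

*Proof.* Put $n_1=\min I$. Given $n_1<\dots<n_t$, let $S_t\subset\{n_1,\dots,n_t\}$ index a spanner of the columns $n_1,\dots,n_t$ of $Q$. Let $n_{t+1}$ be the first $i\in I$ with $i>n_t$ and $\sum_{s\in S_t}q_{is}\ge0$. If there is no such index, stop and put $T=t$.

Let $i=n_{t+1}$. The numbers $q_{is}$, $s\in S_t$, have a nonnegative sum, and each is at most $1/\theta$. By the spanner property, for $j\le t$,
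$$|q_{in_j}|\le\sum_{s\in S_t}|q_{is}|\le2\sum_{s\in S_t}\max\{q_{is},0\}\le2r/\theta .$$
Lemma 4.1 therefore applies to the principal submatrix on $n_1,\dots,n_T$ and gives $T\le L-1$.

Split $I$ into $T$ intervals beginning at $n_1,\dots,n_T$. One of them, say the one beginning at $n_t$, has more than $L^{m-1}$ elements. Remove $n_t$ from it to obtain $I'$, and take $S=S_t$. Then (4.2) holds by construction. $\square$

**Lemma 4.3.** *Let $Q$ be an $N\times N$ $(r,\theta,B)$-matrix and let $h\ge1$ be an integer. Suppose that for every $b\le N$ there is a set $\mathcal B_b\subset\{1,\dots,b\}$, with $b\in\mathcal B_b$ and $|\mathcal B_b|\le h$, such that no nonempty $S\subset\{1,\dots,b\}$ satisfies*
$$\sum_{s\in S}q_{is}\le0\ \text{ for all } i\in\mathcal B_b,\qquad\sum_{s\in S}q_{bs}<0.\tag{4.3}$$
*Then $N<(\kappa\ln(eB))^h$.*

*Proof.* Suppose that $N\ge L^h$. Applying Lemma 4.2 $h$ times, we obtain intervals
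$$\{1,\dots,N\}=I_0\supset I_1\supset\dots\supset I_h\ne\emptyset$$
and nonempty sets $S_j\subset I_j$, $0\le j<h$, with $\max S_j<\min I_{j+1}$. Fix $b\in I_h$.

The sum $\sum_{s\in S_j}q_{is}$ is nonpositive for $i<\min I_j$, by (4.1). It is negative for $\min I_{j+1}\le i\le b$, by (4.2). Since $S_j$ does not satisfy (4.3), the set $\mathcal B_b$ contains an index $i_j$ with
$$\min I_j\le i_j<\min I_{j+1}.$$
Hence $i_0<i_1<\dots<i_{h-1}<b$ are $h+1$ elements of $\mathcal B_b$, a contradiction. $\square$

We now give the geometric form of this estimate.

**Lemma 4.4.** *Let $K$ be a convex subset of a real vector space, and let $\Phi$ be a map from $K$ to a totally ordered set whose sublevel sets $\{\Phi\le\gamma\}$ are convex. Let $\ell_1,\dots,\ell_N$ be affine functions whose linear parts lie in a space of dimension $d\ge1$, and put*
$$K_n=\{x\in K:\ell_i(x)\le0\text{ for all } i<n\}.$$
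*Suppose that $K_{N+1}\ne\emptyset$, that $x_n$ is the unique minimizer of $\Phi$ on $K_n$ for $n\le N$, and that*
$$\theta\,\ell_i(x_n)\le\ell_n(x_n),\qquad|\ell_i(x_n)|\le B\qquad(1\le i,n\le N).$$
*Then*
$$\min_{n\le N}\ell_n(x_n)\le eB\exp\Big(-\frac{N^{1/d}}{\kappa(d+1,\theta)}\Big).$$

*Proof.* Put $\delta_n=\ell_n(x_n)$ and $\delta=\min_n\delta_n$. We may assume that $\delta>0$. Then $q_{in}=\ell_i(x_n)/\delta_n$ defines a $(d+1,\theta,B/\delta)$-matrix.

Fix $b\le N$ and let $Z=\operatorname{conv}\{x_1,\dots,x_b\}$. Since the sets $K_n$ decrease, $\Phi(x_n)$ is nondecreasing, and so $\Phi\le\Phi(x_b)$ on $Z$. By uniqueness, $Z\cap K_b=\{x_b\}$. As $\delta_b>0$, it follows that $Z\cap K_{b+1}=\emptyset$.

Write $\ell_i=\tilde\ell_i\circ\pi$, where $\pi$ is a linear map into $\mathbb R^d$ and $\tilde\ell_i$ is affine. The convex sets $\pi(Z)$ and $\{\tilde\ell_i\le0\}$, $i\le b$, have empty intersection, while the half-spaces alone have a common point. By Helly's theorem, there is $\mathcal B_b\subset\{1,\dots,b\}$ with $|\mathcal B_b|\le d$ such that
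$$\max_{i\in\mathcal B_b}\ell_i(z)>0\qquad\text{for all } z\in Z.\tag{4.4}$$
Taking $z=x_b$ shows that $b\in\mathcal B_b$.

For nonempty $S\subset\{1,\dots,b\}$, the sum $\sum_{s\in S}q_{is}$ is a positive multiple of $\ell_i(z)$, where
$$z=\frac{\sum_{s\in S}x_s/\delta_s}{\sum_{s\in S}1/\delta_s}\in Z .$$
Thus (4.4) excludes (4.3). Lemma 4.3 gives $N<\big(\kappa(d+1,\theta)\ln(eB/\delta)\big)^d$, which implies the claim. $\square$

We can now prove the convergence theorem for Algorithm 3.1.

**Theorem 4.1.** *Under Assumption 3.1, the sequence generated by Algorithm 3.1 converges strongly to $\bar x=\Pi_{VI(C,A)}x_0$, and for every $N\ge1$,*
$$\min_{1\le n\le N}G(x_n)\le\frac{eMD}{\theta}\exp\Big(-\frac{N^{1/d}}{\kappa(d+1,\theta)}\Big).\tag{4.5}$$
*If, in addition, $\operatorname{dist}(x,VI(C,A))\le\tau G(x)^\nu$ on $C$ for some $\tau,\nu>0$, then*
$$\|x_N-\bar x\|=O\Big(\exp\Big(-\frac{\nu N^{1/d}}{2\kappa(d+1,\theta)}\Big)\Big).\tag{4.6}$$

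*Proof.* Put $\ell_n(p)=\langle p-y_n,Ay_n\rangle$. The proof has three steps, of which the first is standard.

**Step 1.** The sequence is well defined and converges to $\bar x$.

By Lemma 2.2, the closed convex sets $C_n$ contain $VI(C,A)$. Hence $\phi(x_n,x_0)$ is nondecreasing and at most $\phi(\bar x,x_0)$. For $m>n$, Lemma 2.1 gives
$$\|x_m-x_n\|^2\le c_E\big(\phi(x_m,x_0)-\phi(x_n,x_0)\big),$$
so $x_n$ converges to some $x^*\in C$. Moreover,
$$\theta G(x_n)\le\ell_n(x_n)-\ell_n(x_{n+1})\le M\|x_n-x_{n+1}\|\to0 .$$
Since $G$ is $M$-Lipschitz, $x^*\in VI(C,A)$. As $\phi(x^*,x_0)\le\phi(\bar x,x_0)$, we have $x^*=\bar x$.

**Step 2.** Estimate (4.5) holds.

For all $i$ and $n$, we have $\theta\ell_i(x_n)\le\theta G(x_n)\le\ell_n(x_n)$ and $|\ell_i(x_n)|\le MD$. By (A4), Lemma 4.4 applies with $K=C$ and $\Phi=\phi(\cdot,x_0)$.

**Step 3.** Estimate (4.6) holds.

Let $\lambda$ be a Lipschitz constant of $\phi(\cdot,x_0)$ on $C$. For $1\le n\le N$ and $p\in VI(C,A)$, Lemma 2.1 yields
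$$\phi(\bar x,x_N)\le\phi(\bar x,x_0)-\phi(x_N,x_0)\le\phi(p,x_0)-\phi(x_n,x_0)\le\lambda\|p-x_n\| .$$
Therefore $\|x_N-\bar x\|^2\le c_E\lambda\tau\min_{1\le n\le N}G(x_n)^\nu$, and (4.5) applies. $\square$

**Remark 4.1.** By Lemma 2.5, the error bound holds whenever $C\subset\mathbb R^d$ is semialgebraic and $A$ is continuous and semialgebraic. For such problems, however degenerate, $\|x_N-\bar x\|$ tends to zero faster than every power of $1/N$.

**Corollary 4.1.** *Let $\dim E=d$ and assume (A1). Let $f:E\to\mathbb R$ be convex and $M$-Lipschitz, with $f\le0$ somewhere on $C$. Run (1.1) with*
$$H_n=\{p:f(x_n)+\langle p-x_n,\xi_n\rangle\le0\},\qquad\xi_n\in\partial f(x_n).$$
*Then $\min_{1\le n\le N}f(x_n)\le eMD\exp\big(-N^{1/d}/\kappa(d+1,1)\big)$.*

*Proof.* We may assume that $f(x_n)>0$ for $1\le n\le N$. The linearizations $\ell_i$ then satisfy
$$-MD\le\ell_i(x_n)\le f(x_n)=\ell_n(x_n)\le MD .$$
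Apply Lemma 4.4 with $\theta=1$. $\square$

With $f=\max_j\operatorname{dist}(\cdot,S_j)$, this covers the feasibility problem for finitely many closed convex sets $S_j$ with a common point in $C$. No regularity of the intersection is needed.

Next, we treat the two classical methods.

**Theorem 4.2.** *Let $X\subset\mathbb R^d$ be compact and convex with diameter at most $D$. Let $f:\mathbb R^d\to\mathbb R$ be convex, with subgradients bounded by $M$ on $X$. Then Algorithm 1.1 satisfies $t_N\le\min_Xf$ and*
$$\min_{1\le n\le N}f(x_n)-t_N\le2eMD\exp\Big(-\frac{N^{1/(d+1)}}{\kappa(d+2,1)}\Big).$$

*Proof.* In $\mathbb R^{d+1}$, put
$$K=\{(x,t):x\in X,\ t\ge\ell_0(x)\},\qquad\hat\ell_i(x,t)=\ell_i(x)-t,\qquad\Phi(x,t)=(t,|x-x_0|),$$
and order the values of $\Phi$ lexicographically. The sublevel sets of $\Phi$ are convex. The point $(x_n,t_n)$ is the unique minimizer of $\Phi$ on $K_n$, which is the epigraph of $f_n$ over $X$.

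Since $\ell_i\le f$, we have $t_n\le\min_Xf\le f(x_i)$. Consequently,
$$-MD\le\hat\ell_i(x_n,t_n)\le f(x_n)-t_n=\hat\ell_n(x_n,t_n)\le f(x_n)-\ell_0(x_n)\le2MD .$$
Apply Lemma 4.4 in dimension $d+1$ with $\theta=1$, and use $t_n\le t_N$. $\square$

The same proof works if ties are broken by the lexicographic order of the coordinates.

**Theorem 4.3.** *Let $C\subset\mathbb R^d$ be compact and convex with diameter at most $D$. Let $A:C\to\mathbb R^d$ be continuous and pseudomonotone$_*$, with $|A|\le M$. Then Algorithm 1.2 satisfies*
$$\min_{1\le n\le N+1}g(x_n)\le\frac{eMD}{\theta}\exp\Big(-\frac{N^{1/d}}{\kappa(d+1,\theta)}\Big).$$

*Proof.* Put $\delta_n=\langle x_n-v_n,Ax_n\rangle$ and $\delta=\min_{n\le N+1}\delta_n$. We may assume that $\delta>0$. Define
$$q_{in}=\langle x_n-v_i,Ax_n\rangle/\delta_n\qquad(0\le i\le N,\ 1\le n\le N).$$
Since $x_n\in VI(P_n,A)$, we have $q_{in}\le0$ for $i<n$. The choice of $v_n$ gives $q_{in}\le1/\theta$. Thus the rows $i\ge1$ form a $(d+1,\theta,MD/\delta)$-matrix. Fix $b\le N$.

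**Step 1.** We show that $x_{b+1}\notin P_b$.

Otherwise, $\langle x_{b+1}-x_b,Ax_b\rangle\ge0$ and $\langle x_b-x_{b+1},Ax_{b+1}\rangle\ge0$. Both quantities vanish by pseudomonotonicity, so $Ax_{b+1}=\lambda Ax_b$ with $\lambda>0$. Then $\langle x_{b+1}-v_b,Ax_{b+1}\rangle=\lambda\delta_b>0$. This is impossible because $v_b\in P_{b+1}$.

**Step 2.** We verify the hypothesis of Lemma 4.3.

The point $x_{b+1}$ minimizes the linear function $\langle\cdot,Ax_{b+1}\rangle$ on $P_{b+1}$, and $Ax_{b+1}\ne0$ because $\delta_{b+1}>0$. By Carathéodory's theorem in the supporting hyperplane, $x_{b+1}=\sum_{i=0}^b\lambda_iv_i$ is a convex combination with at most $d$ positive weights. Step 1 gives $\lambda_b>0$. Put $\mathcal B_b=\{i\ge1:\lambda_i>0\}$.

For $1\le s\le b$, we have $x_s\in P_{b+1}$ and hence $\langle x_s-x_{b+1},Ax_{b+1}\rangle\ge0$. By pseudomonotonicity and $q_{0s}\le0$,
$$\sum_{i\in\mathcal B_b}\lambda_iq_{is}\ge\sum_{i=0}^b\lambda_iq_{is}=\frac{\langle x_s-x_{b+1},Ax_s\rangle}{\delta_s}\ge0 .$$
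Summation over $s\in S$ excludes (4.3). Lemma 4.3 with $h=d$, together with $\theta g(x_n)\le\delta_n$, proves the claim. $\square$

## 5. WORST-CASE EXAMPLES

In this section, we show that the powers of the logarithm are optimal. All three lower bounds come from one linear program, in which each coordinate multiplies the length of the run by $k+1$.

**Lemma 5.1.** *For each $d\ge1$ there is $\gamma_d>0$ with the following property. For every integer $k\ge1$ and $N=(k+1)^d-1$, there are a number $R\in[1,e^{\gamma_dk}]$, affine functions $\ell_1,\dots,\ell_N$ on $\mathbb R^d$, distinct points $p_1,\dots,p_{N+1}\in\mathbb Z_+^d$, and vectors $a,u\in[1,\infty)^d$ such that:*

(a) *$\ell_i(p_n)\le0$ for $i<n$. For $n\le N$, we have $\ell_n(p_n)\ge1$ and $\ell_n(p_n)>\ell_i(p_n)$ for all $i\ne n$.*

(b) *With $V_n=\max\{0,\ell_1,\dots,\ell_{n-1}\}$,*
$$|x-p_n|\le\langle x-p_n,a\rangle+RV_n(x)\qquad(x\in\mathbb R^d_+,\ n\le N+1).$$

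(c) *$\langle u,\nabla\ell_i\rangle\le-1$ for all $i$.*

(d) *$|p_n|$, $|\nabla\ell_i|$, $|\ell_i(0)|$, $|a|$ and $|u|$ are at most $R$.*

*Proof.* We use induction on $d$, starting in $\mathbb R^0$ with one point, no functions and $R=1$. Given the data in $\mathbb R^d$, put $W=3R^2$, $H=2kR$ and
$$\tau_n(x)=k\big(|x|^2-|x-p_n|^2\big).$$
Each $\tau_n$ is affine and $H$-Lipschitz, and $|\ell_i(p_n)|<W$.

**Step 1.** The construction.

For $n\le N+1$ and $1\le j\le k$, define
$$\ell_{n,j}(x,y)=W3^{k-j}\big(\tau_n(x)+j-y\big),\qquad y_{n,j}=k|p_n|^2+j,$$
and put
$$y_{n,0}=\max\big(\{0\}\cup\{\tau_m(p_n)+k:m<n\}\big).$$
Since $|p_n-p_m|\ge1$ for $m\ne n$, we have $y_{n,0}\le k|p_n|^2$.

List the functions on $\mathbb R^{d+1}$ in blocks $n=1,\dots,N+1$. Block $n$ consists of $\ell_{n,1},\dots,\ell_{n,k}$ followed by $\ell_n(x)$, the last entry being omitted when $n=N+1$. The corresponding points are $(p_n,y_{n,0}),\dots,(p_n,y_{n,k})$. This gives $(k+1)^{d+1}$ distinct points of $\mathbb Z_+^{d+1}$.

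**Step 2.** Property (a) holds.

Every function is nonpositive at all later points, by the definition of $y_{n,j}$ and the induction hypothesis.

Consider the point $(p_n,y_{n,j-1})$ with $1\le j\le k$, and put $s=y_{n,j}-y_{n,j-1}$. Then $s\ge1$, with equality if $j\ge2$. At this point, $\ell_{n,j}=W3^{k-j}s\ge W$, which exceeds every old function. Also,
$$\ell_{m,i}=W3^{k-i}\big(s+i-j-k|p_n-p_m|^2\big).$$
This is nonpositive for $i<j$. It is smaller than $\ell_{n,j}$ for $i=j$ and $m\ne n$. It is also smaller for $i>j$, because $s+i-j<3^{i-j}s$.

At $(p_n,y_{n,k})$, all the functions $\ell_{m,i}$ are nonpositive. Hence, for $n\le N$, the function $\ell_n$ is the unique largest one there.

**Step 3.** Properties (b)–(d) hold.

Fix a new point $(p_n,\bar y)$, and let $V'$ be the maximum of $0$ and the functions preceding it. Let $h(x)$ be the maximum of $0$ and those $\tau_m(x)+i$ for which $\ell_{m,i}$ precedes it. Then $h$ is $H$-Lipschitz and $h(p_n)=\bar y$. On $\mathbb R^{d+1}_+$, we have $V'\ge V_n(x)$ and $V'\ge h(x)-y$. Hence $\bar y-y\le H|x-p_n|+V'$, and
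$$\begin{aligned}|x-p_n|+|y-\bar y|&\le(2H+1)|x-p_n|+(y-\bar y)+2V'\\&\le(2H+1)\langle x-p_n,a\rangle+(y-\bar y)+\big((2H+1)R+2\big)V'.\end{aligned}$$
Properties (b)–(d) now follow with
$$a'=\big((2H+1)a,\,1\big),\qquad u'=(u,\,1+HR),\qquad R'=9k3^kR^4 .$$
After $d$ steps, $\ln R\le\gamma_dk$ for a constant $\gamma_d$. $\square$

**Theorem 5.1.** *For each $d$ there are $c_d,\varepsilon_d>0$ such that the following instances exist for every $\varepsilon\in(0,\varepsilon_d)$.*

(i) *For $d\ge1$: a Lipschitz pseudomonotone operator $A$ on $C=[0,1]^d$ with $|A|\le1$, and a point $x_0$ with $|x_0|\le1$, for which Algorithm 3.1 with $\theta=1$ has*
$$G(x_n)\ge\varepsilon\qquad\text{for } 1\le n\le c_d\ln^d(1/\varepsilon).$$

(ii) *For $d\ge2$: a polytope $X\subset\mathbb R^d$, a polyhedral convex function $f$ and a starting point, for which Algorithm 1.1 has*
$$f(x_n)-\min_Xf\ge\varepsilon MD>0\qquad\text{for } 1\le n\le c_d\ln^{d+1}(1/\varepsilon).$$
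*All minimizers and subgradients in these iterations are unique.*

(iii) *For $d\ge3$: a polytope $C\subset\mathbb R^d$, a Lipschitz gradient $A$ of a convex function and a starting point, for which Algorithm 1.2 with $\theta=1$ has*
$$g(x_n)\ge\varepsilon MD>0\qquad\text{for } 1\le n\le c_d\ln^d(1/\varepsilon).$$

*Here $M$ and $D$ are as in Theorems 4.2 and 4.3. The instances, including their Lipschitz constants, depend on $\varepsilon$.*

*Proof.* Take the data of Lemma 5.1 with $k\ge2$. Constants in $O(\cdot)$ depend only on $d$. In each case, we construct a run whose normalized error stays above $e^{-O(k)}$. The claim follows by choosing $k$ to be the integer part of a small multiple of $\ln(1/\varepsilon)$.

**Step 1.** Proof of (i).

Put $C=[0,2R^2]^d$ and $x_0=-Ra$. If $x\in C$ and $V_n(x)=0$, then (b) and (d) give
$$\langle x-p_n,p_n-x_0\rangle=\langle x-p_n,p_n\rangle+R\langle x-p_n,a\rangle\ge0 .$$
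Thus $p_n$ is the projection of $x_0$ onto $C\cap\{V_n=0\}$. It remains to find an operator whose deepest cut at $p_n$ is $\ell_n$.

By (c) and (d), every $\ell_i$ is negative at $z=2Ru\in C$. For $n\le N$, let $y_n$ be the zero of $\ell_n$ on the segment $[p_n,z]$. Then $\ell_i(y_n)<0$ for $i<n$. For small $\eta>0$, consider the convex function
$$\max_{i\le N}\ \eta^{2i-1}(\eta+\ell_i).$$
At $y_n$, its $n$th term equals $\eta^{2n}$, the earlier terms are negative, and the later ones are at most a constant times $\eta^{2n+1}$. So the $n$th term is the unique largest one near $y_n$.

Mollification gives a smooth convex function $\psi$ with $\nabla\psi=\eta^{2n-1}\nabla\ell_n$ on disjoint balls $B(y_n,\rho)$. Decrease $\rho$ so that $\rho R\le1$ and $\rho R<\ell_n(p_n)-\ell_i(p_n)$ for all $i\ne n$. For $\beta_0>0$, define
$$\beta(y)=\max\Big\{\beta_0,\ \max_{i\le N}\eta^{1-2i}\big(1-|y-y_i|/\rho\big)\Big\},\qquad A=\beta\nabla\psi .$$
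The operator $A$ is Lipschitz on $C$. It is pseudomonotone because it is a positive multiple of a monotone operator. Choose $\beta_0<1$ so small that $|Ay|\le R$ and $\langle p_n-y,Ay\rangle<1$ at all $y\in C$ with $\beta(y)=\beta_0$.

At any other point, $Ay=(1-s/\rho)\nabla\ell_i$ for some $i$, where $s=|y-y_i|<\rho$. There $|Ay|\le R$ and
$$\langle p_n-y,Ay\rangle\le(1-s/\rho)\big(\ell_i(p_n)+Rs\big).$$
For $i\ne n$, the right-hand side is less than $\ell_n(p_n)$. For $i=n$, it is at most $(1-s^2/\rho^2)\ell_n(p_n)$.

Hence $y_n$ is the unique maximizer in the definition of $G(p_n)$, and its cut is $\ell_n$. By induction, $x_n=p_n$ and $G(x_n)\ge1$ for $1\le n\le(k+1)^d-1$. Dividing the variables by $2R^2$ and the operator by $R$ leaves a gap of at least $1/(2R^3)=e^{-O(k)}$.

**Step 2.** Construction for (ii).

We place $k$ copies of the linear program along a parabola. Denote coordinates by superscripts. For $0\le j\le k$, put
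$$b_j=4^{-j},\qquad z_j=(b_j,b_j^2,0,\dots,0),\qquad\sigma_j(x)=x^{(2)}-2b_jx^{(1)}+b_j^2,$$
so that $\sigma_i(z_j)=(b_i-b_j)^2$. Let $\Lambda=\gamma R^264^k$, where $\gamma$ is a large constant depending only on $d$. For $1\le j\le k$, define
$$T_jx=\Lambda^2\sigma_j(x)\,u+\Lambda\big(x^{(1)}-b_j,\ 0,\ x^{(3)},\dots,x^{(d)}\big),$$
$$\varphi_j(x)=\omega_j\langle T_jx,a\rangle-2b_j^3,\qquad\omega_j=\frac{b_j}{\Lambda^2\langle u,a\rangle}\in(0,1].$$

Since $u^{(2)}\ge1$, the affine map $T_j$ is invertible. Put $x_{j,n}=T_j^{-1}p_n$. Solving first for $\sigma_j$ and then for the coordinates gives
$$|x_{j,n}-z_j|=O(R^2/\Lambda).$$
Call $x_{j,1},\dots,x_{j,N+1}$ *group $j$*, and let group $0$ consist of $z_0$.

On $[-2,2]^d$, we have $\varphi_i=b_i\sigma_i-2b_i^3+O(R/\Lambda)$. For large $\gamma$, the value of $\varphi_i$ on group $j$ therefore differs by less than $b_k^3$ from
$$\alpha_{ij}=b_i(b_i-b_j)^2-2b_i^3 .$$
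In particular, $|\varphi_i|<1/2$ on every group. Direct calculation gives
$$\alpha_{ij}\le-64b_j^3\ \ (i<j),\qquad\alpha_{jj}=-2b_j^3,\qquad\alpha_{j+1,j}=7b_{j+1}^3,\qquad\alpha_{ij}\le4b_{j+1}^3\ \ (i\ge j+2).$$
Consequently, on group $j$,
$$\varphi_i<\varphi_j<-b_k^3\qquad(j\ge1,\ i<j),\tag{5.1}$$
$$\varphi_{j+1}>\max\{0,\varphi_i\}\qquad(j<k,\ i\ne j+1).\tag{5.2}$$

If $x$ is in group $j$ and $i\ne j$, then $T_ix=\lambda u+\zeta$ with $\lambda\ge\Lambda^2b_k^2$ and $|\zeta|=O(\Lambda)$. By (c) and (d), for large $\gamma$,
$$T_ix\in\mathbb R^d_+,\qquad\ell_m(T_ix)\le R-\Lambda^2b_k^2+O(R\Lambda)<0\quad(m\le N).\tag{5.3}$$
Thus all groups lie in the polytope
$$X=\{x\in[-2,2]^d:T_jx\in\mathbb R^d_+\text{ for } 1\le j\le k\}.$$
Let $f$ be the maximum of the affine pieces
$$\varphi_j,\quad\varphi_j+R\,\ell_1\circ T_j,\quad\dots,\quad\varphi_j+R\,\ell_N\circ T_j\qquad(j=1,\dots,k).\tag{5.4}$$

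**Step 3.** Proof of (ii).

Start Algorithm 1.1 at $z_0$. We claim that it visits the groups in order and generates the pieces in the order (5.4).

First, we identify the cuts. At $x_{j,n}$ with $n\le N$, the unique largest piece is $\varphi_j+R\ell_n\circ T_j$, by (a), (5.3) and $|\varphi_i|<1/2$. At the last point of group $j<k$, including $z_0$, the unique largest piece is $\varphi_{j+1}$, by (a), (5.2) and (5.3).

Next, we identify the minimizers. Suppose that the model consists of all pieces with indices $i<j$, together with $\varphi_j$ and $\varphi_j+R\ell_m\circ T_j$ for $m<n$. By (a), (5.1) and (5.3), its value at $x_{j,n}$ is $\varphi_j(x_{j,n})$. By (b) and $\omega_j\le1$, its value at any $x\in X$ is at least
$$\varphi_j(x)+RV_n(T_jx)\ge\varphi_j(x_{j,n})+\omega_j|T_jx-p_n| .$$
Hence $x_{j,n}$ is its unique minimizer, and the claim follows by induction.

By (5.2), $f>0$ on the groups $j<k$. On the other hand,
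$$\min_Xf\le f(x_{k,N+1})=\varphi_k(x_{k,N+1})<-64^{-k}.$$
The error therefore exceeds $64^{-k}$ for the first $(k-1)(k+1)^d$ iterations. The coefficients of the pieces are at most $e^{O(k)}$ in absolute value, and $D=O(1)$. This proves (ii).

**Step 4.** Proof of (iii).

Take the instance of Step 2 in $\mathbb R^{d-1}$, with Kelley iterates $\hat x_n$, models $f_n$ and lower bounds $t_n$. Identify an affine function $v$ on $\mathbb R^{d-1}$ with $(\nabla v,v(0))\in\mathbb R^d$. Let $C$ be the convex hull of the pieces (5.4), and let $v_0=\varphi_1$. For $\rho>0$, the convex function
$$\Psi(v)=\max_{x\in X}\big(-v(x)-\tfrac\rho2|x|^2\big)$$
has the Lipschitz gradient $Av=-(\chi(v),1)$, where $\chi(v)=P_X(-\nabla v/\rho)$ is the maximizer.

Each of the finitely many models in Step 3 grows at least linearly on $X$ away from its minimizer. So we can choose $\rho$ such that $\hat x_n$ is also the unique minimizer of $f_n+\frac\rho2|\cdot|^2$ on $X$.

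Suppose that $v_0,\dots,v_{n-1}$ are Kelley's first $n$ pieces, and let $w\in VI(P_n,A)$. Then $w\le f_n$, and the variational inequality says that equality holds at $\chi(w)$. Hence $\chi(w)$ minimizes $f_n+\frac\rho2|\cdot|^2$ on $X$, so $\chi(w)=\hat x_n$. It follows that
$$\langle w-v,Aw\rangle=v(\hat x_n)-t_n\qquad(v\in C).$$
Thus $v_n$ is Kelley's next piece, and $g(w)=f(\hat x_n)-t_n>64^{-k}$ for $n\le(k-1)(k+1)^{d-1}$. Finally, $M=O(1)$ and $D\le e^{O(k)}$. $\square$

The last two examples concern the hypotheses of Theorems 4.1 and 4.2.

**Example 5.1** (Local cuts are not enough). Let $E=\mathbb R$, $C=[0,1]$ and $Ax=x^3$, so that $G(x)=27x^4/256$. Run the Hilbert space form of (1.2), namely [3, Algorithm 4.2], with $x_0=x_1=1$, no inertia, and parameters for which $\lambda_n\le1/2$.

Here $y_n=x_n-\lambda_nx_n^3$ and $z_n=x_n-\lambda_nAy_n$. Therefore
$$|z_n-p|^2=|x_n-p|^2-|x_n-y_n|^2+\lambda_n^2|Ax_n-Ay_n|^2-2\lambda_n(y_n-p)Ay_n .$$
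The step size rule in [3] ensures that $\lambda_n^2|Ax_n-Ay_n|^2\le(1-\beta_n)|x_n-y_n|^2$. Hence $[0,y_n]\subset H_n$, and $x_{n+1}\ge x_n-x_n^3/2$. This gives $x_{n+1}^{-2}\le x_n^{-2}+3$, so
$$x_n\ge(3n)^{-1/2},\qquad G(x_n)\ge\frac{3}{256\,n^2}.$$
In contrast, Algorithm 3.1 with $\theta=1$ gives $x_n=(3/4)^{n-1}$.

**Example 5.2** (Ties cannot be broken arbitrarily). Let $X=[0,1]\times[-2,2]^2$ and $f(s,y)=\max\{s,|y|-1\}$, where $y\in\mathbb R^2$. Start Kelley's method at $(1,0)$, which gives the cut $s$. For $N\ge6$ and $1\le n\le N$, put
$$x_n=\Big(0,\ \frac{(\cos(2\pi n/N),\,\sin(2\pi n/N))}{\cos(2\pi/N)}\Big).$$
All earlier cuts are nonpositive at $x_n$, so $x_n$ minimizes the current model. Nevertheless,
$$f(x_n)-\min_Xf=\frac1{\cos(2\pi/N)}-1\ge\frac{2\pi^2}{N^2}\qquad(1\le n\le N).$$

## 6. CONCLUSION

In fixed dimension, retaining all cuts gives the shrinking projection method a best-iterate gap that decays faster than every power of $1/n$, provided the cuts are deep. For bounded, hemicontinuous and pseudomonotone operators on compact convex subsets of $\mathbb R^d$, its worst-case complexity has exact order $\ln^d(1/\varepsilon)$. The same counting lemma gives the exact order $\ln^{d+1}(1/\varepsilon)$ for Kelley's method with ties broken by projection ($d\ge2$). It gives $\ln^d(1/\varepsilon)$ for simplicial decomposition with continuous pseudomonotone$_*$ operators ($d\ge3$).

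The bounds count iterations, with the projections and restricted problems solved exactly. Their constants have size $(2d/\theta)^{O(d^2)}$, so they do not establish efficiency in high dimension. The optimal joint dependence on $d$ and $\varepsilon$ remains open.
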